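# Subpartitions Determine the Exact Height Needed to Combine Rational Closure with Syntax Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how economically rational closure and syntax splitting can be combined in inference from finite, consistent conditional belief bases. Haldimann and Beierle showed that system W achieves this combination. On bases with $n$ conditionals, system W distinguishes up to $2^n$ successive levels of plausibility, whereas rational closure needs only $n+1$. We find the least possible worst-case number of levels among all operators that satisfy system P and extend rational closure. Under syntax splitting, it is exactly the largest number of subpartitions of a partition of $n$, which grows as $e^{\pi\sqrt{2n/3}-o(\sqrt n)}$. Requiring safe conditional syntax splitting and rational monotony as well costs nothing more. Under generalized safe conditional syntax splitting, the minimum is exactly the largest value of $1+n_1+n_1n_2+\dots+n_1\cdots n_k$ over positive integers with sum $n$, which is $\Theta(3^{n/3})$. It is attained by a new operator strictly between system Z and system W.

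## 1 Introduction

An inductive inference operator completes a set of defeasible rules to a nonmonotonic inference relation. A standard choice is rational closure (Lehmann and Magidor 1992), which for finite consistent bases coincides with system Z (Pearl 1990; Goldszmidt and Pearl 1990). System Z violates *syntax splitting*, the requirement that parts of a base with disjoint vocabularies do not interfere with each other (Kern-Isberner, Beierle, and Brewka 2020).

This defect can be removed without giving up any inference. Haldimann and Beierle (2022) proved syntax splitting for system W, which extends both system Z and c-inference (Komo and Beierle 2022). Heyninck, Kern-Isberner, and Meyer (2022) proved it for lexicographic inference (Lehmann 1995). Both operators also respect *safe conditional* splittings, in which the parts share atoms (Heyninck et al. 2023). Spiegel et al. (2025) strengthened the postulate to *generalized safe* splittings, in which the parts may also share nontrivial conditionals.

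These results concern particular operators. They leave open how much structure *every* such repair of rational closure must add. We measure this by the *height* of an inference relation, the length of a longest sequence of successively less plausible worlds. Any ranking function that accepts the inferences needs at least that many ranks. For bases with $n$ conditionals, and operators that satisfy system P and extend rational closure, we obtain the following exact minima. The functions $s$ and $g$ are defined in Section 4.

| Further requirement | Least worst-case height | Attained by |
|---|---|---|
| none | $n+1$ | system Z |
| syntax splitting | $s(n)=e^{\pi\sqrt{2n/3}-o(\sqrt n)}$ | block inference (new) |
| safe conditional splitting | $s(n)$ | block inference |
| generalized safe conditional splitting | $g(n)=\Theta(3^{n/3})$ | reduced system W (new) |
| extending c-inference | $2^n$ | system W |

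The three middle rows are our main result. The superpolynomial cost of syntax splitting comes from combining it with rational closure, since either requirement alone can be met with height at most $n+1$. The result also limits the strategy of repairing rational closure by adding conditionals that express independence (cf. Benferhat, Dubois, and Prade 1998). If all original inferences are to be kept, a rewriting that makes system Z respect syntax splitting needs $s(n)-1$ conditionals in the worst case, even with auxiliary atoms. This many suffice.

The closest earlier quantitative result we know of is that c-representations may need exponentially large impacts (Komo and Beierle 2020). The last row of the table is an easy instance of that phenomenon. Haldimann and Beierle (2023) study other operators between system Z and system W, obtained by combining system Z with c-inference. The idea that independence refines a maximum to the "discrimax" and "leximax" orders comes from qualitative decision theory (Dubois, Fargier, and Prade 1996; Fortemps and Pirlot 2004). We use it in Lemma 2 and Definition 5.

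Sections 2 and 3 fix notation and state the postulates. Section 4 introduces height and gives an example. Section 5 proves the lower bounds, Section 6 constructs operators that attain them, and Section 7 concludes.

## 2 Conditionals and Inference Operators

Let $\mathcal L_\Sigma$ be the propositional language over a finite signature $\Sigma$. We write $AB$ for $A\wedge B$ and $\overline A$ for $\neg A$. Every formula mentions an atom; $\top$ in an antecedent abbreviates a tautology over the atoms of the consequent. A world $\omega$ and its restrictions $\omega_{|\Sigma'}$ are identified with conjunctions of literals. Empty conjunctions are omitted.

A conditional $(B|A)$ is *verified* by the models of $AB$ and *falsified* by the models of $A\overline B$. A *belief base* $\Delta$ is a finite set of conditionals, and $\xi_\Delta(\omega)$ is the set of its members falsified by $\omega$. A set of conditionals *tolerates* $r$ if some world verifies $r$ and falsifies no member of the set.

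The *tolerance partition* $(\Delta^1,\dots,\Delta^k)$ is obtained by repeatedly removing, as the next nonempty layer, all conditionals tolerated by the set that remains. We number layers from 1. A base is *consistent* if this process exhausts it. Subsets of consistent bases are consistent, and **all bases in this paper are consistent**. We put
$$z_\Delta(r)=j\ \text{ for } r\in\Delta^j,\qquad \xi^j_\Delta(\omega)=\xi_\Delta(\omega)\cap\Delta^j,\qquad \kappa_\Delta(\omega)=\max\{z_\Delta(r)\mid r\in\xi_\Delta(\omega)\},$$
with $\max\emptyset=0$. The subscript $\Delta$ is dropped when it is clear.

An *inductive inference operator* $C$ assigns to each base $\Delta$ over $\Sigma$ a relation $\mathrel{|\!\sim}_\Delta$ on $\mathcal L_\Sigma$, subject to two conditions (Kern-Isberner, Beierle, and Brewka 2020):

- **(DI)** $(B|A)\in\Delta$ implies $A\mathrel{|\!\sim}_\Delta B$.
- **(TV)** $A\mathrel{|\!\sim}_\emptyset B$ implies $A\models B$.

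An operator *extends* another if it draws, from every base, all inferences of the other.

A strict partial order on worlds *induces* the relation in which $A\mathrel{|\!\sim}B$ holds iff all minimal models of $A$ satisfy $B$. Such a relation satisfies system P (Kraus, Lehmann, and Magidor 1990), and enlarging the order preserves all inferences. If the order compares values in a linearly ordered set, the relation also satisfies rational monotony (Lehmann and Magidor 1992). We use three known operators.

- *System Z* is induced by the order $\kappa_\Delta(\omega)<\kappa_\Delta(\omega')$.
- *System W* is induced by the order $<^{\mathsf w}_\Delta$. Here $\omega<^{\mathsf w}_\Delta\omega'$ iff there is $m$ with $\xi^m(\omega)\subsetneq\xi^m(\omega')$ and $\xi^j(\omega)=\xi^j(\omega')$ for all $j>m$.
- A *c-representation* orders worlds by $\sum_{r\in\xi(\omega)}\eta_r$, for nonnegative integers $\eta_r$ such that the induced relation satisfies (DI). *C-inference* draws the inferences common to all c-representations (Beierle et al. 2018).

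**Definition 1 (Z-extension).** A *Z-extension* is an inductive inference operator that extends system Z and whose inference relations satisfy system P.

## 3 Splitting Postulates for Inductive Inference

The three kinds of splitting can be stated together.

**Definition 2 (splittings; Heyninck et al. 2023, Spiegel et al. 2025).** Let $\Sigma$ be the disjoint union of $\Sigma_1,\Sigma_2,\Sigma_3$. For $i=1,2$, let $\Delta_i$ consist of the conditionals of $\Delta$ over $\Sigma_i\cup\Sigma_3$, and let $\Delta_3=\Delta_1\cap\Delta_2$. If $\Delta=\Delta_1\cup\Delta_2$, this is a *conditional splitting* of $\Delta$. It is

- a *syntax splitting* if $\Sigma_3=\emptyset$;
- *safe* if, whenever $\{i,j\}=\{1,2\}$, every assignment to $\Sigma_i\cup\Sigma_3$ extends to a world that falsifies nothing in $\Delta_j$;
- *generalized safe* if the same holds with $\Delta_j\setminus\Delta_3$ in place of $\Delta_j$.

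Following Haldimann and Beierle (2022), we regard subbases as bases over all of $\Sigma$. An operator *respects* a conditional splitting if
$$AE\mathrel{|\!\sim}_\Delta B\quad\text{iff}\quad AE\mathrel{|\!\sim}_{\Delta_i}B,\tag{Rel}$$
$$AE\mathrel{|\!\sim}_\Delta B\quad\text{iff}\quad ADE\mathrel{|\!\sim}_{\Delta}B\tag{Ind}$$
hold whenever $\{i,j\}=\{1,2\}$, $A,B\in\mathcal L_{\Sigma_i}$, $D\in\mathcal L_{\Sigma_j}$ is satisfiable, and $E$ is a complete conjunction over $\Sigma_3$. This gives three postulates.

- **(SynSplit)** The operator respects all syntax splittings.
- **(CSynSplit)** The operator respects all safe splittings.
- **(CSynSplit$^g$)** The operator respects all generalized safe splittings.

Every consistent base has a world that falsifies none of its members, so syntax splittings are safe. Hence each postulate implies the preceding one.

One may replace satisfiability of $D$ by the proviso that $DE\mathrel{|\!\sim}_\Delta\bot$ fails, without affecting our results. The provisos agree for operators induced by orders. Our lower bounds use (Ind) only from left to right, and its right side follows by system P when $DE\mathrel{|\!\sim}_\Delta\bot$.

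## 4 The Height of an Inference Operator

The following definition uses only the inferences of an operator, so it applies whatever semantics produces them.

**Definition 3 (height).** Fix an operator $C$ and a base $\Delta$. For distinct worlds, write $\omega\prec\omega'$ if $\omega\vee\omega'\mathrel{|\!\sim}_\Delta\neg\omega'$. A *chain* of length $h$ is a sequence $\omega_1,\dots,\omega_h$ with $\omega_i\prec\omega_j$ for all $i<j$. The *height* of $C$ on $\Delta$ is the greatest length of a chain. Its supremum over all bases with $n$ conditionals is $h_C(n)$.

If the inference relation is induced by an order, then $\prec$ is that order.

**Example 1.** Haldimann and Beierle (2022) illustrate system W on the base $\{(f|b),(b|p),(\overline f|p),(\overline v|d)\}$, which splits over $\{b,p,f\}$ and $\{d,v\}$. On this base, system Z has height 3 and system W has height 7. Every Z-extension satisfying (SynSplit) has
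$$b\overline pf\,d\overline v\ \prec\ bp\overline f\,d\overline v\ \prec\ bp\overline f\,dv\ \prec\ bpf\,d\overline v\ \prec\ bpf\,dv .$$
The first and third comparisons come from system Z. The other two come from (DI) and (Ind). Our lower bounds exploit this alternation.

A *partition* of $n$ is a sequence $\lambda_1\ge\dots\ge\lambda_t\ge1$ of integers with sum $n$. A *subpartition* of $\lambda$ is an integer sequence $\mu_1\ge\dots\ge\mu_t\ge0$ with $\mu_i\le\lambda_i$ for all $i$. Let $s(n)$ be the largest number of subpartitions of a partition of $n$. Corwin and Parekh (2020, Theorem 1.1) prove
$$s(n)=e^{\pi\sqrt{2n/3}-o(\sqrt n)}.$$

For positive integers $n_1,\dots,n_k$, let $P(n_1,\dots,n_k)$ be the set of integer vectors $(c_1,\dots,c_k)$ such that, for some $m\in\{0,\dots,k\}$, we have $1\le c_j\le n_j$ for $j\le m$ and $c_j=0$ for $j>m$. Then
$$|P(n_1,\dots,n_k)|=1+n_1+n_1n_2+\dots+n_1\cdots n_k .$$
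Let $g(n)$ be the maximum of this number over all $k$ and all $n_1+\dots+n_k=n$.

Using as many parts equal to 3 as possible gives $g(n)\ge3^{\lfloor n/3\rfloor}$. Conversely, $a\le3^{a/3}$ for every positive integer $a$, and the partial sums $n_1+\dots+n_m$ are distinct. Hence $g(n)\le\sum_{i=0}^n3^{i/3}<4\cdot3^{n/3}$.

For $n=1,\dots,6$, the values of $s$ are $2,3,5,7,10,14$, and those of $g$ are $2,3,5,7,11,16$.

For integer vectors, padded with zeros if necessary, we write $c\ll c'$ if $c_j<c'_j$ at the largest index $j$ where they differ. This is a strict linear order, and it is preserved by adding the same vector to both sides.

We first record the height of system W.

**Proposition 1.** *Every operator $C$ that extends c-inference has $h_C(n)\ge2^n$. Equality holds for system W.*

*Proof.* Let $r_1=(\overline{a_1}|\top)$ and $r_j=(\overline{a_j}\,|\,a_j\vee a_1\cdots a_{j-1})$ for $2\le j\le n$. A world falsifies $r_j$ iff it makes $a_j$ true. The world that makes exactly $a_1,\dots,a_{j-1}$ true shows that $\{r_j,\dots,r_n\}$ tolerates $r_j$. So the base is consistent.

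In a c-representation, (DI) for $r_j$ means $\eta_{r_j}>\sum_{i<j}\eta_{r_i}$. All c-representations therefore order the $2^n$ worlds as binary numbers, which gives a chain of length $2^n$.

System W extends c-inference (Komo and Beierle 2022). The worlds of a chain for system W falsify pairwise different subsets of the base, so there are at most $2^n$ of them. ∎

## 5 Syntax Splitting Forces Long Chains

Both lower bounds use the same family of bases. Let $F$ be a finite rooted forest. We take its nodes as atoms and identify a world with its set of true atoms. Let $p(v)$ be the parent of $v$, or $\top$ if $v$ is a root, and put
$$\Delta_F=\{r_v\mid v\in F\},\qquad r_v=(\overline v\,|\,v\vee p(v)).$$
Roots have depth 1. For a set $X$ of nodes, $d(X)$ is the greatest depth in $X$, with $d(\emptyset)=0$.

Lemma 1 describes system Z on these bases.

**Lemma 1.** *The base $\Delta_F$ is consistent, and $\kappa_{\Delta_F}(\omega)=d(\omega)$.*

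*Proof.* A world falsifies $r_v$ iff it contains $v$. It verifies $r_v$ iff it satisfies $\overline v\wedge p(v)$. Suppose that exactly the conditionals of nodes of depth at least $j$ remain. If $v$ has depth $j$, then $r_v$ is tolerated, as witnessed by $\{p(v)\}$, or by $\emptyset$ for a root. If $v$ is deeper, every world verifying $r_v$ falsifies the remaining conditional $r_{p(v)}$. By induction, layer $j$ consists of the conditionals of the nodes of depth $j$. ∎

Lemma 2 lifts a comparison made by system Z in a part of the forest to the whole forest.

**Lemma 2.** *Let $C$ be a Z-extension. Let $U\subseteq F$ be closed under descendants, and let $V$ consist of $U$ and all ancestors of nodes in $U$. Suppose that $\omega,\omega'$ agree outside $U$ and that $d(\omega\cap V)<d(\omega'\cap V)$. Then $\omega\prec\omega'$ holds for $C$ on $\Delta_F$ in each of the following cases:*

1. *$C$ satisfies (CSynSplit$^g$).*
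2. *$C$ satisfies (SynSplit), and $U$ is a union of trees of $F$.*

*Proof.* If $V=F$, system Z already gives $\omega\prec\omega'$. Otherwise put $\Sigma_1=U$, $\Sigma_2=F\setminus V$ and $\Sigma_3=V\setminus U$. Both $V$ and $F\setminus U$ are closed under ancestors. So we obtain a conditional splitting with
$$\Delta_1=\{r_v\mid v\in V\},\qquad \Delta_2=\{r_v\mid v\notin U\}.$$
Making all atoms of $\Sigma_j$ false falsifies nothing in $\Delta_j\setminus\Delta_3=\{r_v\mid v\in\Sigma_j\}$. Hence the splitting is generalized safe. In case 2 we have $\Sigma_3=\emptyset$, so it is a syntax splitting. In both cases, $C$ respects it.

Let $A=\omega_{|U}\vee\omega'_{|U}$, $B=\omega_{|U}$, $D=\omega_{|\Sigma_2}$ and $E=\omega_{|\Sigma_3}$. By Lemma 1 for the forest $V$, the function $\kappa_{\Delta_1}$ has value $d(\omega\cap V)$ on the models of $AEB$. It has the larger value $d(\omega'\cap V)$ on the models of $AE\overline B$. Since $C$ extends system Z, we get $AE\mathrel{|\!\sim}_{\Delta_1}B$.

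Now (Rel) and (Ind) yield $ADE\mathrel{|\!\sim}_{\Delta_F}B$. As $ADE\equiv\omega\vee\omega'$ and $B\models\neg\omega'$, system P gives $\omega\prec\omega'$. ∎

For (SynSplit), we apply Lemma 2 to disjoint paths.

**Proposition 2.** *Every Z-extension $C$ satisfying (SynSplit) has $h_C(n)\ge s(n)$.*

*Proof.* Let $\lambda=(\lambda_1,\dots,\lambda_t)$ be a partition of $n$. Let $F$ consist of $t$ disjoint paths, each rooted at one end, where path $i$ has $\lambda_i$ nodes. For a subpartition $\mu$ of $\lambda$, let $\omega_\mu$ contain the node of depth $\mu_i$ of path $i$ for each $i$ with $\mu_i>0$, and no other node.

Let $\mu\ne\mu'$ be subpartitions. Let $i$ be the first index where they differ, say $\mu_i<\mu'_i$, and let $U$ be the union of paths $i,\dots,t$. The two worlds agree outside $U$. Both sequences are nonincreasing, so
$$d(\omega_\mu\cap U)=\mu_i<\mu'_i=d(\omega_{\mu'}\cap U).$$
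Lemma 2 gives $\omega_\mu\prec\omega_{\mu'}$. Thus the subpartitions of $\lambda$, in lexicographic order, form a chain. ∎

With generalized safe splittings, many leaves can share a single path and still vary independently.

**Proposition 3.** *Every Z-extension $C$ satisfying (CSynSplit$^g$) has $h_C(n)\ge g(n)$.*

*Proof.* Let $n_1+\dots+n_k=n$. Let $F$ have nodes $v_{j,1},\dots,v_{j,n_j}$ at depth $j$, where all nodes of depth $j+1$ are children of $v_{j,1}$. For $c\in P(n_1,\dots,n_k)$, put $\omega_c=\{v_{j,i}\mid i\le c_j\}$.

Let $c\ll c'$ be two such vectors, and let $j$ be the largest index where they differ. We show $\omega_c\prec\omega_{c'}$.

*Case $c_j=0$:* Then $d(\omega_c)<j\le d(\omega_{c'})$, and system Z gives the comparison.

*Case $c_j\ge1$:* Both vectors are positive up to index $j$ and equal above it. Let $U$ be the symmetric difference of $\omega_c$ and $\omega_{c'}$. It contains only nodes $v_{l,i}$ with $l\le j$ and $i\ge2$. These are leaves, so $U$ is closed under descendants. Define $V$ as in Lemma 2. The nodes of $V\setminus U$ have depth less than $j$. The set $U$ has a node of depth $j$, and all its nodes of that depth lie in $\omega_{c'}\setminus\omega_c$. Hence $d(\omega_c\cap V)<j=d(\omega_{c'}\cap V)$, and Lemma 2 applies.

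We obtain a chain of length $|P(n_1,\dots,n_k)|$. ∎

The bases in both proofs have $n$ atoms, and each conditional mentions at most two of them. Neither proof assumes rational monotony, numerical ranks, or invariance under renaming of atoms.

## 6 Two Operators Attain the Bounds

The upper bounds must cover arbitrary bases, which may have many overlapping splittings. We prepare the constructions with three lemmas, using a notion that does not refer to a particular splitting.

**Definition 4 (autonomous subbase).** Write $\omega\equiv_\Gamma\omega'$ if the two worlds verify the same members of $\Gamma$ and falsify the same members of $\Gamma$. A set $\Gamma\subseteq\Delta$ is *autonomous in $\Delta$* if for every $\omega$ there is $\omega'\equiv_\Gamma\omega$ with $\xi_\Delta(\omega')\subseteq\Gamma$.

The first part of Lemma 3 generalizes Lemma 1 of Haldimann and Beierle (2022).

**Lemma 3.** *Let $\Gamma$ be autonomous in $\Delta$.*

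1. *$z_\Gamma(r)=z_\Delta(r)$ for all $r\in\Gamma$.*
2. *If $\Theta$ is autonomous in $\Delta$, then so is $\Gamma\cap\Theta$.*
3. *A set $\Theta\subseteq\Gamma$ is autonomous in $\Gamma$ iff it is autonomous in $\Delta$.*

*Proof.* (1) Let $R\subseteq\Delta$ and $r\in\Gamma$. If $R$ tolerates $r$, so does $R\cap\Gamma$. Conversely, let $\omega$ witness that $R\cap\Gamma$ tolerates $r$. A world $\omega'\equiv_\Gamma\omega$ with $\xi_\Delta(\omega')\subseteq\Gamma$ then witnesses that $R$ tolerates $r$. Applying this to $R=\bigcup_{l\ge j}\Delta^l$ shows, by induction on $j$, that layer $j$ of $\Gamma$ is $\Delta^j\cap\Gamma$.

(2) Given $\omega$, choose $\omega'\equiv_\Gamma\omega$ with $\xi_\Delta(\omega')\subseteq\Gamma$. Then choose $\omega''\equiv_\Theta\omega'$ with $\xi_\Delta(\omega'')\subseteq\Theta$. We have $\omega''\equiv_{\Gamma\cap\Theta}\omega$ and $\xi_\Delta(\omega'')=\xi_\Delta(\omega')\cap\Theta\subseteq\Gamma\cap\Theta$.

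(3) Autonomy in $\Delta$ directly implies autonomy in $\Gamma$. For the converse, given $\omega$, choose $\omega'\equiv_\Theta\omega$ with $\xi_\Gamma(\omega')\subseteq\Theta$. Then choose $\omega''\equiv_\Gamma\omega'$ with $\xi_\Delta(\omega'')\subseteq\Gamma$. We have $\omega''\equiv_\Theta\omega$ and $\xi_\Delta(\omega'')=\xi_\Gamma(\omega')\subseteq\Theta$. ∎

Lemma 4 connects autonomy with the safety conditions.

**Lemma 4.** *In a generalized safe splitting, $\Delta_1$, $\Delta_2$ and $\Delta_3$ are autonomous in $\Delta$. If the splitting is safe, then no world falsifies a member of $\Delta_3$, and $\Delta_1\setminus\Delta_3$ and $\Delta_2\setminus\Delta_3$ are autonomous as well.*

*Proof.* Let $\{i,j\}=\{1,2\}$. Given a world, keep its values on $\Sigma_i\cup\Sigma_3$, and choose values on $\Sigma_j$ so that nothing in $\Delta_j\setminus\Delta_3=\Delta\setminus\Delta_i$ is falsified. Thus $\Delta_i$ is autonomous, and so is $\Delta_3$ by Lemma 3(2).

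Falsification in $\Delta_3$ depends only on $\Sigma_3$. In a safe splitting, every assignment to $\Sigma_3$ has an extension that falsifies nothing in $\Delta_3$. So no world falsifies a member of $\Delta_3$. The worlds that witness autonomy of $\Delta_i$ then also witness autonomy of $\Delta_i\setminus\Delta_3$. ∎

Lemma 5 is the argument of Haldimann and Beierle (2022, Section 5), stated for arbitrary orders and with $\Sigma_3$ held fixed.

**Lemma 5.** *Let an operator be induced by strict partial orders $<_\Delta$ such that, for every base $\Delta$, the truth of $\omega<_\Delta\omega'$ depends only on $\xi_\Delta(\omega)$ and $\xi_\Delta(\omega')$. The operator respects a conditional splitting if the following hold for all $\omega,\omega'$ that agree on $\Sigma_3$:*

- *(a) If $\omega<_\Delta\omega'$, then $\omega<_{\Delta_1}\omega'$ or $\omega<_{\Delta_2}\omega'$.*
- *(b) If $\{i,j\}=\{1,2\}$, $\omega<_{\Delta_i}\omega'$, and the worlds also agree on $\Sigma_j$, then $\omega<_\Delta\omega'$.*

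*Proof.* By symmetry, let $A,B\in\mathcal L_{\Sigma_1}$. Fix $E$, and write its models as pairs $(x,y)$ of assignments to $\Sigma_1$ and $\Sigma_2$. On these pairs, $<_{\Delta_1}$ is given by a strict partial order on the first coordinate, and $<_{\Delta_2}$ by one on the second. Let $X$ be the set of assignments to $\Sigma_1$ that satisfy $A$. Let $Y$ be any nonempty set of assignments to $\Sigma_2$.

If $x\in X$ is not minimal in $X$, then by (b) no pair $(x,y)$ is $<_\Delta$-minimal in $X\times Y$. If $x$ is minimal in $X$, choose $y$ minimal in $Y$. By (a), the pair $(x,y)$ is $<_\Delta$-minimal in $X\times Y$. So the first coordinates of the minimal pairs are exactly the minimal elements of $X$.

Take for $Y$ first all assignments and then the models of $D$. It follows that $AE\mathrel{|\!\sim}_\Delta B$ and $ADE\mathrel{|\!\sim}_\Delta B$ each hold iff all minimal elements of $X$ satisfy $B$. This is also the condition for $AE\mathrel{|\!\sim}_{\Delta_1}B$. ∎

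We can now define the first operator. Call a partition of $\Delta$ into nonempty autonomous sets a *decomposition*. One exists because $\Delta$ is autonomous in itself; the empty base has the empty decomposition. By Lemma 3(2), the common refinement of two decompositions is a decomposition. Hence there is a unique finest one, whose members we call the *blocks* of $\Delta$.

**Definition 5 (block inference).** Let $b_\Delta(\omega)$ be the vector whose entry at $j\ge1$ is the number of blocks $\Gamma$ with $\kappa_\Gamma(\omega)=j$. *Block inference* is induced by the order $b_\Delta(\omega)\ll b_\Delta(\omega')$.

Lexicographic inference counts every falsified conditional. Block inference counts each block once, at its most serious violation. In Example 1, the blocks are the two parts of the splitting, and block inference has exactly five levels.

**Proposition 4.** *Block inference is a Z-extension that satisfies rational monotony and (CSynSplit). Its height on a base with $n$ conditionals is at most $s(n)$.*

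*Proof.* *Z-extension:* By Lemma 3(1), $\kappa_\Delta(\omega)$ is the largest index of a nonzero entry of $b_\Delta(\omega)$, or 0 if there is none. So the order contains that of system Z, which also gives (DI). It is empty for $\Delta=\emptyset$, which gives (TV). Rational monotony holds because $\ll$ is linear.

*Splitting:* Consider a safe splitting. By Lemma 4, every block lies within $\Delta_1\setminus\Delta_3$, $\Delta_2\setminus\Delta_3$ or $\Delta_3$. By Lemma 3(3), the blocks contained in $\Delta_i$ form a decomposition of $\Delta_i$. It is the finest one, since a strictly finer one would, together with the other blocks, give a strictly finer decomposition of $\Delta$. Blocks within $\Delta_3$ have rank 0 in every world. Therefore
$$b_\Delta(\omega)=b_{\Delta_1}(\omega)+b_{\Delta_2}(\omega).\tag{1}$$
If the sum increases with respect to $\ll$, so does one of the summands. If one summand increases and the other is unchanged, the sum increases. These are conditions (a) and (b) of Lemma 5.

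*Height:* Let $\lambda$ list the sizes of the blocks in nonincreasing order, so that $\lambda$ is a partition of $n$. Given $\omega$, let $\mu$ list the numbers $\kappa_\Gamma(\omega)$ in nonincreasing order. Since $\kappa_\Gamma(\omega)\le|\Gamma|$, at least $i$ blocks have size at least $\mu_i$. Hence $\mu_i\le\lambda_i$, and $\mu$ is a subpartition of $\lambda$. As $\mu$ determines $b_\Delta(\omega)$, this vector takes at most $s(n)$ values. ∎

If rational closure is not required, the same blocks give (CSynSplit) with height at most $n+1$. To see this, order worlds by $\sum_\Gamma\kappa_\Gamma(\omega)$, which lies between 0 and $n$. The analogue of (1) holds, so Lemma 5 applies, and (TV) is immediate. For (DI), let $r$ lie in layer $j$ of a block $\Gamma$. Every world falsifying $r$ has sum at least $j$. Some world verifies $r$ with $\kappa_\Gamma<j$, and by autonomy it can be chosen to falsify nothing outside $\Gamma$.

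The second operator removes some comparisons from system W. By Lemma 3(2), each $r\in\Delta$ lies in a least autonomous set, which we denote by $\mathrm{cl}_\Delta(r)$.

**Definition 6 (reduced system W).** A conditional $r'$ *presupposes* $r$ if $r\in\mathrm{cl}_\Delta(r')$ and $z_\Delta(r)<z_\Delta(r')$. Let $\sigma_\Delta(\omega)$ be the set of conditionals presupposed by some member of $\xi_\Delta(\omega)$. Put $\omega<^{\mathsf r}_\Delta\omega'$ if there are $m$ and $r$ such that

1. $\xi^j(\omega)=\xi^j(\omega')$ for all $j>m$, and $\xi^m(\omega)\subseteq\xi^m(\omega')$;
2. $r\in\xi^m(\omega')\setminus\xi^m(\omega)$ and $r\notin\sigma_\Delta(\omega)$.

We call $(m,r)$ a *witness*. *Reduced system W* is the operator induced by $<^{\mathsf r}_\Delta$.

**Example 2.** Let $F$ have a root $u$ with one child $v$. System W orders the worlds for $\Delta_F$ as $\emptyset,\{u\},\{v\},\{u,v\}$. Since $r_v$ presupposes $r_u$, reduced system W leaves the last two worlds incomparable.

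**Proposition 5.** *Reduced system W is a Z-extension that satisfies (CSynSplit$^g$) and is extended by system W. Its height on a base with $n$ conditionals is at most $g(n)$.*

*Proof.* We use the following consequence of the definition:

$(\ast)$ The set $\sigma_\Delta(\omega)\cap\Delta^j$ depends only on the sets $\xi^l(\omega)$ with $l>j$. It is empty if they are all empty.

*Strict partial order:* Irreflexivity is clear. Let $(m,r)$ witness $\omega<^{\mathsf r}_\Delta\omega'$, and let $(m',r')$ witness $\omega'<^{\mathsf r}_\Delta\omega''$. If $m\ge m'$, all three worlds falsify the same conditionals above layer $m$, and $\xi^m(\omega')\subseteq\xi^m(\omega'')$. So $(m,r)$ witnesses $\omega<^{\mathsf r}_\Delta\omega''$. If $m<m'$, then $\omega$ and $\omega'$ falsify the same conditionals in all layers from $m'$ upwards. By $(\ast)$ we have $r'\notin\sigma_\Delta(\omega)$, so $(m',r')$ is a witness.

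*Position between Z and W:* The order is contained in $<^{\mathsf w}_\Delta$ by definition. If $\kappa_\Delta(\omega)<\kappa_\Delta(\omega')=m$, then by $(\ast)$ every $r\in\xi^m(\omega')$ gives a witness $(m,r)$. So the order contains that of system Z. In particular, (DI) and (TV) hold.

*Splitting:* Consider a generalized safe splitting. By Lemmas 3 and 4, the layers of $\Delta_i$ are its intersections with the layers of $\Delta$, and $\mathrm{cl}_\Delta(r)=\mathrm{cl}_{\Delta_i}(r)$ for $r\in\Delta_i$. Therefore
$$\sigma_\Delta(\omega)=\sigma_{\Delta_1}(\omega)\cup\sigma_{\Delta_2}(\omega),\qquad\sigma_{\Delta_i}(\omega)\subseteq\Delta_i.\tag{2}$$

For condition (a) of Lemma 5, let $(m,r)$ be a witness for $\Delta$, and choose $i\in\{1,2\}$ with $r\in\Delta_i$. Intersecting all sets of falsified conditionals with $\Delta_i$ and using (2) shows that $(m,r)$ is a witness for $\Delta_i$.

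For condition (b), let $(m,r)$ be a witness for $\Delta_i$, and let the two worlds agree on $\Sigma_j\cup\Sigma_3$. They falsify the same members of $\Delta_j$. So item 1 of Definition 6 holds for $\Delta$, and $r\notin\Delta_j$. By (2), $r\notin\sigma_\Delta(\omega)$. Thus $(m,r)$ is a witness for $\Delta$.

*Height:* Let $n_j=|\Delta^j|$, and define a vector $c(\omega)$ by
$$c_j(\omega)=\bigl|(\xi_\Delta(\omega)\cup\sigma_\Delta(\omega))\cap\Delta^j\bigr|.$$
Let $(m,r)$ witness $\omega<^{\mathsf r}_\Delta\omega'$. By $(\ast)$, the sets $\sigma_\Delta(\omega)$ and $\sigma_\Delta(\omega')$ agree in all layers from $m$ upwards. Hence $c_j(\omega)=c_j(\omega')$ for $j>m$. In layer $m$, everything counted for $\omega$ is counted for $\omega'$, and $r$ is counted only for $\omega'$. So $c(\omega)\ll c(\omega')$, and the worlds of a chain have pairwise different vectors.

It remains to show $c(\omega)\in P(n_1,\dots,n_k)$. Let $m=\kappa_\Delta(\omega)$. By $(\ast)$, $c_j(\omega)=0$ for $j>m$. If $m>0$, choose $r'\in\xi^m(\omega)$. By Lemma 3(1), $r'$ lies in layer $m$ of the base $\mathrm{cl}_\Delta(r')$. That base therefore has nonempty layers $1,\dots,m-1$, which are contained in the corresponding layers of $\Delta$. All their members are presupposed by $r'$. Hence $1\le c_j(\omega)\le n_j$ for all $j\le m$. ∎

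Propositions 1–5 together give the table from the introduction.

**Theorem 1.** *For every $n\ge1$, the minimum of $h_C(n)$ is*

1. *$n+1$ over all Z-extensions;*
2. *$s(n)$ over the Z-extensions satisfying (SynSplit), and also over those satisfying (CSynSplit), in both cases with or without rational monotony;*
3. *$g(n)$ over the Z-extensions satisfying (CSynSplit$^g$);*
4. *$2^n$ over the Z-extensions that extend c-inference.*

*In each case, a single operator attains the minimum for all $n$.*

*Proof.* System Z uses only the ranks $0,\dots,n$. By Lemma 1, it uses all of them on a path with $n$ nodes, and every Z-extension inherits the resulting chain. This proves item 1. Item 2 follows from Propositions 2 and 4, item 3 from Propositions 3 and 5, and item 4 from Proposition 1. ∎

Since $4<g(3)<8$, reduced system W lies strictly between system Z and system W. Finally, we translate item 2 into a bound on rewriting a base for system Z.

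**Corollary 1.** *Let $n\ge1$, and let $C$ be a Z-extension satisfying (SynSplit). There is a base $\Delta$ with $n$ conditionals with the following property. If system Z draws from a base $\Delta'$, possibly over a larger signature, all inferences that $C$ draws from $\Delta$, then $|\Delta'|\ge s(n)-1$.*

*Conversely, block inference from any base with $n$ conditionals equals system Z inference from some base with at most $s(n)-1$ conditionals.*

*Proof.* Take the base and the chain of length $s(n)$ from Proposition 2. View each world of the chain as a formula, and take the least value of $\kappa_{\Delta'}$ on its models. These values increase strictly along the chain and lie in $\{0,\dots,|\Delta'|\}$. This gives the lower bound.

For the converse, let the formulas $L_0,\dots,L_{h-1}$ describe the levels of block inference in increasing order, where $h\le s(n)$. Put
$$\Delta'=\{(L_{j-1}\,|\,L_{j-1}\vee L_j)\mid 1\le j<h\}.$$
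Its $j$-th conditional is verified exactly on $L_{j-1}$ and falsified exactly on $L_j$. By induction, this conditional forms layer $j$. Hence $\kappa_{\Delta'}$ has value $j$ on $L_j$. ∎

## 7 Conclusions and Further Work

For finite consistent bases, we determined the least worst-case height of an operator that satisfies system P, extends rational closure, and respects one of three kinds of splitting. The height $2^n$ of system W cannot be lowered as long as c-inference is to be extended. Without that demand, it can be lowered to exactly $g(n)$ for generalized safe splittings, and to exactly $s(n)$ for safe splittings or syntax splittings.

Two questions remain open. We do not know whether $g(n)$ can be attained under (CSynSplit$^g$) together with rational monotony. We also have not determined the computational complexity of the two new operators; their smaller height does not by itself yield faster inference.
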